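# On the Typical Margin of Linear Arrangements Representing Concept Classes of Small Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept class that embeds into $d$-dimensional half spaces always has an embedding with average margin at least $1/d$, although its minimal margin may be arbitrarily small. We ask which margin can be guaranteed to a *typical* pair of an instance and a concept. The fraction of pairs that can be guaranteed an inverse-polynomial margin turns out to lie between $\Omega(\log d/d)$ and $O(\log^2 d/d)$, and the median margin can be $2^{-\Omega(\sqrt d)}$ in every embedding, of whatever dimension. The positive half of this result leads to an error-tolerant form of Forster's spectral bound. It raises the lower bound on the sign-rank rigidity of every $N\times N$ Hadamard matrix from $\Omega(N^2/r)$ to $\Omega((N^2/r)\log(N/r^2))$ for $\log N\le r\le\sqrt N/7$.

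## 1 Introduction

Kernel methods learn a concept class by embedding it into Euclidean half spaces, and an embedding is judged by its dimension and its margin. Following Forster and Simon [8], we identify a finite class with a matrix $M\in\{-1,+1\}^{m\times n}$. A *linear arrangement representing $M$* consists of unit vectors $u_1,\dots,u_m,v_1,\dots,v_n\in\mathbb R^d$ with $\operatorname{sign}\langle u_i,v_j\rangle=M_{i,j}$. The smallest possible dimension $d$ is the *sign-rank* of $M$, and $|\langle u_i,v_j\rangle|$ is the *margin* of the pair $(i,j)$.

Two statistics of these $mn$ margins are studied in [8], the minimum and the average. They respond very differently to small dimension. Forster [7] showed that sign-rank $d$ guarantees an average margin of $1/d$, a fact that underlies many lower bounds on the sign-rank (see [10, 6]). The minimal margin, by contrast, can be tiny [5, 18], even for $d=3$ [11]. Which of the two describes most pairs? We use the following notion to make the question precise.

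**Definition 1.** *For $0<p\le1$, the* $p$-margin *of an arrangement is the $\lceil pmn\rceil$-th largest of its margins. Let $\gamma_p(M)$ be the supremum of the $p$-margins of all arrangements representing $M$. Let $\gamma_p(d)$ be the infimum of $\gamma_p(M)$ over all $M$ of sign-rank at most $d$.*

Some remarks on this definition:

- The cases $p=1$ and $p=1/2$ are the minimal and the median margin.
- The arrangements competing for $\gamma_p(M)$ may have any dimension. As in [8], they must get every sign right. Our upper bounds depend on this requirement.
- Forster's theorem gives $\gamma_p(d)\ge1/\sqrt{2d}$ for $p\le1/(2d)$. For random unit vectors in $\mathbb R^d$, a constant fraction of the margins is of this order. One might therefore guess that $\gamma_{1/2}(d)$ is inverse-polynomial in $d$.

We have not seen the question considered before. The guess is false: we prove that, for all $d$ and $0<p<1$,

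$$\frac{p\,(1-p)^{18d}}{2d}\ \le\ \gamma_p(d)\ \le\ \frac8p\cdot2^{-\sqrt{pd/10}}\ . \tag{1}$$

This determines, up to one logarithmic factor, the fraction of pairs that can be guaranteed an inverse-polynomial margin. For the median it gives $\log(1/\gamma_{1/2}(d))=d^{\Theta(1)}$. We do not determine the exponent, which lies between $1/2$ and $1$.

Section 3 proves the lower bound in (1), and Section 4 the upper bound. In Section 5, the method of Section 3 is extended to arrangements that get some signs wrong. This yields a spectral inequality that tolerates more exceptional entries than the one of Razborov and Sherstov [16], the rigidity bound stated in the abstract, and a bound on the decay of singular values. Section 7 of [8] asked for a further study of such approximate arrangements. Section 6 lists what remains open.

## 2 Preliminaries

For $A,B\in\mathbb R^{m\times n}$, we write $A\circ B$ for the entrywise product, $\operatorname{avg}(A)$ for the mean of the entries, $\|A\|$ for the spectral norm, and

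$$\lambda(A)=\|A\|/\sqrt{mn}\ .$$

Functions of a real variable are applied to matrices entrywise. A *rectangle* is a set $R=I\times J$ of pairs. Its density is $\mu(R)=|R|/(mn)$, and $\operatorname{avg}_R$ is the mean over $R$.

Let $\mathcal W$ be the set of matrices $(\langle u_i,v_j\rangle)_{i,j}$ of a given format, where the vectors have length at most 1 and any dimension. Two additional coordinates make all lengths exactly 1 without changing the matrix. We put

$$\mathcal W(M)=\{W\in\mathcal W: M_{i,j}W_{i,j}\ge0\text{ for all }i,j\}\ .$$

Direct sums and tensor products of vectors give the following standard properties.

**Fact 1.** The sets $\mathcal W$ and $\mathcal W(M)$ are compact and convex. Submatrices, negatives and entrywise products of members of $\mathcal W$ belong to $\mathcal W$. Hence $f(W)\in\mathcal W$ if $W\in\mathcal W$ and $f(x)=\sum_{\ell\ge1}c_\ell x^\ell$ with $\sum_\ell|c_\ell|\le1$.

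Our proofs rely on three known results.

**Theorem 1 (Forster [7]; inequality (2) in [8]).** *A sign matrix of sign-rank at most $d$ is represented by a $d$-dimensional arrangement with $\frac1{mn}\sum_{i,j}\langle u_i,v_j\rangle^2\ge1/d$.*

**Theorem 2 ([8], Lemma 4).** *For every real matrix $B$ and every $W\in\mathcal W$, $\operatorname{avg}(B\circ W)\le\lambda(B)$.*

We abbreviate $\mathrm e(x)=\exp(2\pi\mathrm ix)$.

**Theorem 3 (Large sieve [15]).** *If the real numbers $\theta_1,\dots,\theta_L$ have pairwise distance at least $\eta$ modulo 1, then the matrix $(\mathrm e(\theta_st))_{s,t=1}^L$ has spectral norm at most $\sqrt{L+1/\eta}$.*

## 3 A Lower Bound on the Typical Margin

Theorem 1 does not say where the large margins are located. They might all sit on a $1/d$ fraction of the pairs. In this section we show that they can be steered into any prescribed set of density $\delta$, at the price of a factor $\delta^{O(d)}$. This leads to the following result.

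**Theorem 4.** *If $M$ has sign-rank at most $d$ and $0<p<1$, then $\gamma_p(M)\ge p(1-p)^{18d}/(2d)$.*

The steering is done by the next lemma. Its proof combines Theorem 1 with a density increment argument. Cutting out rectangles by random hyperplanes is familiar from Rothvoss's proof [17] of Lovett's theorem [14], and the preprocessing by a sine is Krivine's [13].

**Lemma 1.** *Let $M$ have sign-rank at most $d$. Let $G$ be a real matrix with entries at most 1 and $\delta=\operatorname{avg}(G)>0$. Then there are a rectangle $R$ and a matrix $W\in\mathcal W(M)$ of rank at most $d$, vanishing outside $R$, such that $\delta_R=\operatorname{avg}_R(G)$ satisfies*

$$\delta_R\ge\delta\ ,\qquad\mu(R)\,\delta_R\ge\delta^{9d}\ ,\qquad\operatorname{avg}_R(G\circ W\circ W)\ge\frac{\delta_R}{2d}\ .$$

*Proof.* Put $D=9d$. Among the nonempty rectangles with $\delta_R>0$, choose one that maximizes $\mu(R)\delta_R^D$. Comparison with the full rectangle gives $\mu(R)\delta_R^D\ge\delta^D$. Since $\mu(R)\le1$ and $\delta_R\le1$, the first two claims follow.

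Let $R'\subseteq R$ be a rectangle of relative size $x=|R'|/|R|$. Then

$$\frac1{|R|}\sum_{(i,j)\in R'}G_{i,j}\ \le\ \delta_R\,x^{1-1/D}\ . \tag{2}$$

This is trivial unless the left side is positive. In that case it equals $x\delta_{R'}$, and $x\delta_{R'}^D\le\delta_R^D$ by the choice of $R$.

Apply Theorem 1 to the submatrix of $M$ on $R$, and assign the zero vector to all other rows and columns. We obtain $W\in\mathcal W(M)$ of rank at most $d$ with $\operatorname{avg}_R(W\circ W)\ge1/d$.

Since $\sinh(\pi/4)<1$, Fact 1 provides unit vectors $a_i,b_j$ with $\langle a_i,b_j\rangle=-\sin(\frac\pi4W_{i,j}^2)$. For a standard Gaussian vector $g$, consider the random rectangle

$$R'=\{(i,j)\in R:\langle g,a_i\rangle>0,\ \langle g,b_j\rangle>0\}\ .$$

It contains a given pair $(i,j)\in R$ with probability

$$\frac14+\frac{\arcsin\langle a_i,b_j\rangle}{2\pi}=\frac14-\frac{W_{i,j}^2}8\ .$$

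Its expected relative size $\bar x$ therefore satisfies $\frac18\le\bar x\le\frac14(1-\frac1{2d})$. Taking expectations in (2) and using Jensen's inequality, we get

$$\frac{\delta_R}4-\frac18\operatorname{avg}_R(G\circ W\circ W)\ \le\ \delta_R\,\bar x^{1-1/D}\ \le\ \frac{\delta_R}4\Big(1-\frac1{2d}\Big)8^{1/D}\ \le\ \frac{\delta_R}4\Big(1-\frac1{4d}\Big)\ .$$

For the last step, put $y=1/(4d)$ and use $8^{1/D}\le e^y\le1/(1-y)$ and $1-2y\le(1-y)^2$. Rearranging gives the third claim. •

*Proof of Theorem 4.* Put $\beta=(1-p)^2$ and $\tau=\beta^{9d}/(2d)$. For $W\in\mathcal W(M)$ and $G\in[0,1]^{m\times n}$, define

$$F(W,G)=1-\operatorname{avg}(G)+\frac1\tau\operatorname{avg}(G\circ M\circ W)\ .$$

Every $G$ admits a $W$ with $F(W,G)\ge1-\beta$. If $\operatorname{avg}(G)\le\beta$, take $W=0$. Otherwise, Lemma 1 provides a $W$ with

$$\operatorname{avg}(G\circ M\circ W)\ge\operatorname{avg}(G\circ W\circ W)\ge\frac{\mu(R)\delta_R}{2d}\ge\tau\ ,$$

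so that $F(W,G)\ge1$.

The function $F$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $W\in\mathcal W(M)$ satisfies

$$\operatorname{avg}\big(\min\{1,|W|/\tau\}\big)=\min_GF(W,G)\ge1-\beta\ .$$

Let $\varepsilon$ be the fraction of pairs with $|W_{i,j}|\le p\tau$. Then $\varepsilon(1-p)\le\beta$, that is, $\varepsilon\le1-p$. Thus $|W_{i,j}|>p\tau$ for at least $pmn$ pairs.

Finally, let $W_0$ be the matrix of scalar products of any arrangement representing $M$. For small $\eta>0$, the matrix $(1-\eta)W+\eta W_0\in\mathcal W$ has sign pattern exactly $M$, and it still exceeds $p\tau$ in absolute value on these pairs. •

Observe that the bound stays inverse-polynomial in $d$ for $p$ up to order $\log d/d$. The next section shows that this range cannot be extended by more than another logarithmic factor.

## 4 Concept Classes with a Small Typical Margin

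Hatami, Hosseini and Lovett [11] found classes of sign-rank 3 whose minimal margin is polynomially small in the size of the matrix. By Theorem 4, the median margin of such a class is still a constant. We now combine many copies of a similar class so that rare pairs of small margin force almost all other margins to be small as well.

**Theorem 5.** *For all integers $k\ge1$ and $q\ge2$, there are an explicit matrix $M\in\{-1,+1\}^{N\times N}$ of sign-rank at most $3kq+1$ and a set $A$ of at least $(1-k/q)N^2$ pairs such that every arrangement representing $M$ satisfies*

$$\frac1{N^2}\sum_{(i,j)\in A}|\langle u_i,v_j\rangle|\le2^{1-k}\ .$$

We begin with the three-dimensional building block, a variant of the one in [11]. For an integer $K\ge2$, let

$$L=K^3,\qquad J=K^4,\qquad T=K^7,\qquad X=\{1,\dots,L\}\times\{0,\dots,T-1\}\ .$$

For $x=(s,a)$ and $y=(t,b)$ in $X$, put

$$z(x,y)=b-a-st=\big\langle(1,-a,-s),(b,1,t)\big\rangle\ .$$

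**Lemma 2.** *There are distributions $\pi_+,\pi_-$ on $X\times X$, both with uniform marginals, such that*

*(a) $\pi_+(z\ge0)\ge1-2/K$ and $\pi_-(z\le-1)\ge1-2/K$;*

*(b) $|\mathbb E_{\pi_+}W_{x,y}-\mathbb E_{\pi_-}W_{x,y}|\le6/K$ for every $W\in\mathcal W$ indexed by $X\times X$.*

*Proof.* Choose $s,t,a,h$ independently and uniformly, where $h\in\{0,\dots,J-1\}$ for $\pi_+$ and $h\in\{-J,\dots,-1\}$ for $\pi_-$. Set $b=(a+st+h)\bmod T$. The marginals are uniform. We have $z=h$ unless the reduction modulo $T$ changes the value, which happens with probability at most $(L^2+J)/T\le2/K$. This proves (a).

For (b), regard $\pi_+-\pi_-$ as a matrix. By Theorem 2, it suffices to show that $|X|\cdot\|\pi_+-\pi_-\|\le6/K$. The Fourier transform over $\mathbb Z_T$ in the variables $a$ and $b$ makes this matrix block-diagonal. There is one block for each multiple $\theta$ of $1/T$ in $(-\frac12,\frac12]$, namely $\kappa(\theta)E_\theta/(L^2T)$, where

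$$E_\theta=\big(\mathrm e(\theta st)\big)_{s,t=1}^L\ ,\qquad\kappa(\theta)=\big(1-\mathrm e(-J\theta)\big)\cdot\frac1J\sum_{h=0}^{J-1}\mathrm e(\theta h)\ .$$

As $|X|=LT$, we have to bound $|\kappa(\theta)|\cdot\|E_\theta\|/L$. This vanishes for $\theta=0$.

If $|\theta|\ge1/L$, then $|\kappa(\theta)|\le2/(J|\sin\pi\theta|)\le1/(J|\theta|)\le1/K$, and trivially $\|E_\theta\|\le L$.

If $0<|\theta|<1/L$, the numbers $\theta,2\theta,\dots,L\theta$ have pairwise distance at least $|\theta|$ modulo 1. Theorem 3 gives $\|E_\theta\|^2\le2/|\theta|$. Moreover, $|\kappa(\theta)|^2\le|1-\mathrm e(-J\theta)|^2\le4\pi J|\theta|$. Hence

$$|\kappa(\theta)|\cdot\|E_\theta\|/L\le\sqrt{8\pi J}/L<6/K\ .\qquad\bullet$$

In the class constructed next, instances and concepts are sparse vectors whose supports are usually disjoint, as in the hard distribution for set disjointness of Babai, Frankl and Simon [4]. The proof averages an arbitrary arrangement over correlated inputs. Bun and Juvekar [6] used a different averaging of this kind to bound average margins.

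*Proof of Theorem 5.* Let $K=8k\cdot3^k$ and $[q]=\{1,\dots,q\}$. Rows $(\alpha,x)$ and columns $(\beta,y)$ both range over $[q]^k\times X^k$. Define

$$M_{(\alpha,x),(\beta,y)}=\operatorname{sign}\Big(\frac12+\sum_{\ell:\ \alpha_\ell=\beta_\ell}z(x_\ell,y_\ell)\Big)\ .$$

The argument of the sign is a scalar product in dimension $3kq+1$, with one coordinate for the constant and three for each $(\ell,c)\in[k]\times[q]$. Call $\alpha$ and $\beta$ *apart* if $\alpha_\ell\ne\beta_\ell$ for all $\ell$, and let $A$ consist of the pairs for which this holds. Then $A$ has density $(1-1/q)^k\ge1-k/q$, and $M=+1$ on $A$.

Let $W$ be the matrix of scalar products of an arrangement representing $M$. For $\sigma\in\{+,-\}$, draw independent pairs $(x_{\ell,c},y_{\ell,c})$ from $\pi_\sigma$, one for each $(\ell,c)\in[k]\times[q]$. Put $x(\alpha)=(x_{\ell,\alpha_\ell})_\ell$ and $y(\beta)=(y_{\ell,\beta_\ell})_\ell$, and define the $q^k\times q^k$ matrix

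$$P^\sigma_{\alpha,\beta}=\mathbb E\,W_{(\alpha,x(\alpha)),(\beta,y(\beta))}\ .$$

For fixed $\alpha,\beta$, the $k$ pairs $(x(\alpha)_\ell,y(\beta)_\ell)$ are independent. The $\ell$-th pair has distribution $\pi_\sigma$ if $\alpha_\ell=\beta_\ell$, and it is uniform on $X\times X$ otherwise. We deduce three properties.

**Property 1.** $P^+\in\mathcal W$, because it is a convex combination of submatrices of $W$.

**Property 2.** If $\alpha,\beta$ are apart, then $P^+_{\alpha,\beta}$ is the average margin in the block $(\alpha,\beta)$ of $W$.

**Property 3.** If $\alpha,\beta$ are not apart, then $|P^+_{\alpha,\beta}|\le8k/K=3^{-k}$.

To verify Property 3, note that by Lemma 2(a) the random entry of $W$ has sign $\sigma$ except with probability $2k/K$. Thus $P^+_{\alpha,\beta}\ge-2k/K$ and $P^-_{\alpha,\beta}\le2k/K$. Now replace $\pi_+$ by $\pi_-$ in the positions with $\alpha_\ell=\beta_\ell$, one position at a time. When all other positions are fixed, the entry, as a function of the pair in position $\ell$, forms a submatrix of $W$. By Lemma 2(b), each replacement changes the expectation by at most $6/K$. Hence $P^+_{\alpha,\beta}\le P^-_{\alpha,\beta}+6k/K\le8k/K$.

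We test $P^+$ against the Kronecker power

$$Z=\Big(\mathbf 1-\frac q2\,\mathrm I_q\Big)^{\otimes k}\ ,$$

where $\mathbf 1$ is the $q\times q$ all-ones matrix. Each factor is symmetric with eigenvalues $\pm q/2$, so $\lambda(Z)=2^{-k}$. Furthermore, $\operatorname{avg}(|Z|)\le(3/2)^k$, and $Z_{\alpha,\beta}=1$ if $\alpha,\beta$ are apart. The three properties and Theorem 2 yield

$$\frac1{N^2}\sum_{(i,j)\in A}|W_{i,j}|=q^{-2k}\sum_{\alpha,\beta\text{ apart}}P^+_{\alpha,\beta}\ \le\ \operatorname{avg}(Z\circ P^+)+3^{-k}\operatorname{avg}(|Z|)\ \le\ 2^{1-k}\ .\qquad\bullet$$

**Corollary 1.** $\gamma_p(d)\le\frac8p\,2^{-\sqrt{pd/10}}$. *In particular, $\gamma_{1/2}(d)\le16\cdot2^{-\sqrt{d/20}}$.*

*Proof.* Let $k=\lfloor\sqrt{pd/10}\rfloor$. If $k=0$, the bound exceeds 1. Otherwise let $q=\lceil2k/p\rceil\le3k/p$, so that $3kq+1\le10k^2/p\le d$. At most a $p/2$ fraction of all pairs lies outside $A$. An arrangement with $p$-margin $\gamma$ therefore has at least $pN^2/2$ pairs in $A$ with margin at least $\gamma$. Theorem 5 gives $\gamma\le2^{2-k}/p$, which implies the claim. •

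Together with Theorem 4, this answers the question from the introduction.

**Corollary 2.** *Let $d$ be sufficiently large and $3\ln d\le\ell\le d$. Then $\gamma_p(d)\ge e^{-\ell}$ for $p\le\ell/(108d)$, and $\gamma_p(d)<e^{-\ell}$ for $p\ge84\,\ell^2/d$.*

*Proof.* Since $\gamma_p(d)$ is non-increasing in $p$, it suffices to check the two endpoints. At the first, $(1-p)^{18d}\ge e^{-36pd}=e^{-\ell/3}$ and $p/(2d)\ge d^{-2}\ge e^{-2\ell/3}$. At the second, Corollary 1 gives at most $de^{-2\ell}<e^{-\ell}$. •

For $k=\lceil\log_2d\rceil$ and $q=\lfloor(d-1)/(3k)\rfloor$, Theorem 5 also bounds the *average* margin of every arrangement by $k/q+2^{1-k}=O(\log^2d/d)$. Forster's guarantee $1/d$ is thus nearly attained by sparse half spaces on sparse instances.

## 5 Rigidity

Forster and Simon [8] defined $\widetilde{\mathcal R}_H(r)$ as the number of signs of $H$ that must be changed to reach rank at most $r$, when sign-preserving changes are free. This quantity is now called *sign-rank rigidity*. For $N\times N$ Hadamard matrices and $r\le\sqrt N/2$, they proved a lower bound of order $N^2/r^2$.

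Razborov and Sherstov [16] extended Forster's bound to matrices with exceptional entries. If $M$ has sign-rank $d$, if $B\circ M\ge0$, and if $|B_{i,j}|\ge1$ for all but an $\varepsilon$ fraction of the pairs, then

$$\lambda(B)\ge1/d-\varepsilon\ . \tag{3}$$

The same argument gives $\widetilde{\mathcal R}_H(r)\ge(N^2/r-N^{3/2})/2$, which is the best bound known to us for $r\gg\log N$. For $r$ below a small multiple of $\log N$, a bound of order $N^2$ follows from Haussler's packing theorem [12]. Alman and Williams [3] showed that sufficiently strong bounds on the sign-rank rigidity would imply new lower bounds for depth-two threshold circuits. The recent advances [2, 1, 20] on the Walsh–Hadamard matrix concern rank over a field, where sign-preserving changes are not free.

Inequality (3) is void once $\varepsilon\ge1/d$. The following inequality has no such threshold, and it allows entries of the wrong sign.

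**Theorem 6.** *Let $M$ have sign-rank at most $d$. Then every real matrix $B$ satisfies*

$$\frac1{mn}\sum_{i,j}\min\{1,B_{i,j}M_{i,j}\}\ \le\ \big(6d\,\lambda(B)\big)^{1/(11d)}\ .$$

Lemma 1 will show that $B$ correlates with $W\circ|W|$. In order to apply Theorem 2, we replace $|x|$ by its Bernstein polynomial.

**Lemma 3.** *For every integer $t\ge1$, there is a polynomial $\phi$ of degree at most $t+1$ whose coefficients have absolute sum at most $2^{t/2}$ and which satisfies, for $|x|\le1$,*

$$\operatorname{sign}\phi(x)=\operatorname{sign}x\ ,\qquad x^2\le|\phi(x)|\le\min\Big\{1,\ x^2+\frac1{2t}\Big\}\ .$$

*Proof.* Let $S$ be the average of $t$ independent $\pm1$-valued variables with mean $x$. Put $h(x)=\mathbb E|S|$ and $\phi(x)=xh(x)$. Then $h(x)=\sum_{I\subseteq[t]}c_Ix^{|I|}$, where the $c_I$ are the Fourier–Walsh coefficients of $|S|$ as a function on $\{-1,+1\}^t$. Parseval's identity gives $\sum c_I^2\le1$, so $\sum|c_I|\le2^{t/2}$.

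The function $h$ is even, and $|x|\le h(x)\le1$. For $x\ge0$, we have $h(x)-x=2\,\mathbb E\max\{-S,0\}$ and $4x\max\{-S,0\}\le(x-S)^2$. Hence $\phi(x)-x^2\le\operatorname{Var}(S)/2\le1/(2t)$. •

*Proof of Theorem 6.* Let $G=\min\{1,B\circ M\}$ and $\delta=\operatorname{avg}(G)$. We may assume that $\delta>0$. Take $R$ and $W$ from Lemma 1, and take $\phi$ from Lemma 3 with

$$t=\lfloor2d(1/\delta-1)\rfloor+1\ .$$

The matrix $\Phi=\phi(W)$ vanishes outside $R$. For $(i,j)\in R$,

$$B_{i,j}\Phi_{i,j}=B_{i,j}M_{i,j}|\Phi_{i,j}|\ \ge\ G_{i,j}|\Phi_{i,j}|\ \ge\ G_{i,j}W_{i,j}^2-\frac{1-G_{i,j}}{2t}\ .$$

The last step uses Lemma 3 and $\max\{-G_{i,j},0\}\le1-G_{i,j}$. Since $\delta_R\ge\delta$, the choice of $t$ ensures $(1-\delta_R)/(2t)\le\delta_R/(4d)$. Averaging, we obtain

$$\operatorname{avg}(B\circ\Phi)\ \ge\ \mu(R)\Big(\frac{\delta_R}{2d}-\frac{\delta_R}{4d}\Big)\ \ge\ \frac{\delta^{9d}}{4d}\ . \tag{4}$$

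We bound the left side from above, distinguishing two cases.

If $\delta\ge1/2$, then $1/\delta-1\le\log_2(1/\delta)$, so $2^{t/2}\le\sqrt2\,\delta^{-d}$. By Fact 1, $2^{-t/2}\Phi\in\mathcal W$. Theorem 2 gives $\operatorname{avg}(B\circ\Phi)\le\sqrt2\,\delta^{-d}\lambda(B)$.

If $\delta<1/2$, then $t+1+d\le5d/(2\delta)$. Since $W$ has rank at most $d$, counting monomials shows that

$$\operatorname{rank}\Phi\le\binom{t+1+d}d\le\Big(\frac{5e}{2\delta}\Big)^d\le\delta^{-4d}\ .$$

The entries of $\Phi$ lie in $[-1,1]$, so its singular values sum to at most $\sqrt{mn\operatorname{rank}\Phi}$. Hence $\operatorname{avg}(B\circ\Phi)\le\delta^{-2d}\lambda(B)$.

In both cases, (4) implies $\delta^{11d}\le4\sqrt2\,d\,\lambda(B)\le6d\,\lambda(B)$. •

The order $1/d$ of the exponent is optimal. To see this, let $x,y$ range over $\{0,\dots,q-1\}^k$, and let $c$ be the most frequent value of $\langle x,y\rangle$. Its frequency is at least $1/(kq^2)$. The matrix $B_{x,y}=\cos(2\pi(\langle x,y\rangle-c)/q)$ has $\lambda(B)\le q^{-k/2}$. The two matrices $\operatorname{sign}(\frac12\pm(\langle x,y\rangle-c))$ have sign-rank at most $d=k+1$, and their mean is the indicator of $\langle x,y\rangle=c$. One of them therefore satisfies $\operatorname{avg}(B\circ M)\ge1/(kq^2)$. Letting $q\to\infty$ shows that the exponent cannot exceed $4/(d-1)$.

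**Corollary 3.** *Every $H\in\{-1,+1\}^{m\times n}$ satisfies*

$$\widetilde{\mathcal R}_H(r)\ge\frac{mn}2\Big(1-\big(6r\lambda(H)\big)^{1/(11r)}\Big)\ .$$

*In particular, for every $N\times N$ Hadamard matrix $H$ and $1\le r\le\sqrt N/6$,*

$$\widetilde{\mathcal R}_H(r)\ge\min\Big\{\frac{N^2}4,\ \frac{N^2}{88\,r}\ln\frac N{36r^2}\Big\}\ .$$

*Proof.* By Lemma 2 of [8], we may assume that no entry is changed to zero. The modified matrix then has a sign pattern $M$ of sign-rank at most $r$ with $\operatorname{avg}(H\circ M)\ge1-2\widetilde{\mathcal R}_H(r)/(mn)$. Apply Theorem 6 with $B=H$. For the second claim, use $\lambda(H)=N^{-1/2}$ and $1-e^{-y}\ge\min\{1,y\}/2$ for $y\ge0$. •

For $\log N\le r\le N^{0.49}$, this has the order $(N^2/r)\log(N/r)$ of the classical bounds [9, 19] on the ordinary rigidity of explicit matrices, although all sign-preserving changes are now free.

Our last application concerns the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a sign matrix $M$ of sign-rank $d$. Theorem 4 of [8] states that $\sum_{i>d}\sigma_i^2\le(1-1/d)mn$. Theorem 6 shows how the tail continues to shrink.

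**Corollary 4.** *For every $k\ge0$,*

$$\sum_{i>k}\sigma_i^2\ \le\ mn\,\Big(\frac{144\,d^2}{k+1}\Big)^{1/(22d)}\ .$$

*Proof.* Let $A$ be obtained from $M$ by deleting the first $k$ terms of its singular value decomposition. Both $\operatorname{avg}(A\circ M)$ and $\operatorname{avg}(A\circ A)$ equal $\sum_{i>k}\sigma_i^2/(mn)$, and $\lambda(A)\le1/\sqrt{k+1}$. Apply Theorem 6 with $B=2A$, and use $\min\{1,2y\}\ge2y-y^2$ for $y=A_{i,j}M_{i,j}$. •

## 6 Open Problems

The main gap is the one between $2^{-O(d)}$ and $2^{-\Omega(\sqrt d)}$ for the median margin. We suspect that $\sqrt d$ is the right order of the exponent. Lemma 1 looks for a rectangle on which the pairs that dominate Forster's normalization become rare, and Lovett [14] conjectured a square-root law for the similar problem of finding all-zero rectangles in sparse matrices of low rank. A corresponding improvement of Theorem 6 would add a second logarithmic factor to Corollary 3.

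The classes of Section 4 are close to the all-ones matrix, so their small typical margin comes from the demand for an exact representation. It would be interesting to know how small the best median margin can be when an arrangement may misclassify, say, one percent of the pairs.
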